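\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{model}{Data Model}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sle}{\trianglelefteq}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Exact Recovery of Full Rank Gaussian Matrices with Unknown Sparse Dependencies among Correlated Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an $N\times M$ data matrix $D=L+S+C$, where $L$ holds the inlying columns, $C$ the outlying columns and $S$ the entrywise errors. Guarantees for this kind of decomposition rest on the low rank of $L$ or of groups of its columns. We show that low rank can be replaced by unknown linear equations among the columns, each with at most $s$ terms. The rows of $L+C$ are independent Gaussian vectors with an unknown singular covariance. An adversary may corrupt a fraction $\rho$ of each column, subject to a spectral condition that keeps the corrupted positions of a row from carrying half the energy of a solution of the equations. The admissible $\rho$ depends on conditioning constants, and not on $s$ or $M$. For such a constant $\rho$, $O(s\log M)$ rows make the decomposition identifiable. If the supports of the equations are known, one semidefinite program of polynomial size recovers it exactly from $O(s^4\log^2M)$ rows. If they are unknown but are traced, in a quantitative sense, by pairwise covariances of size at least $\beta$, then $O(\log(M/\beta))$ such programs recover it from $\mathrm{poly}(1/\beta)\log^2M$ rows. As an example, a constant fraction of randomly placed errors is removed exactly from matrices with polylogarithmically many rows in which every set of at most $N$ columns has nearly full rank.
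\end{abstract}

\section{Introduction}
Principal Component Analysis (PCA) summarizes data by a low dimensional subspace, and robust PCA seeks this subspace when part of the data is wrong. Errors may affect single entries or whole columns. Rahmani and Atia \cite{RA} considered both kinds at once and proposed to treat the data one column at a time. A clean inlier is a combination of a few other inliers, so a corrupted inlier should be a combination of a few corrupted columns up to a sparse residual. They also observed that their method improves when the columns lie in a union of small subspaces, because the combinations become shorter.

This raises the question of whether short dependencies alone, with no low rank structure, allow the errors to be removed exactly. There are two obstacles. First, the dependencies must be learned from the corrupted data. Second, when entries are corrupted independently at rate $\rho$, an equation with $k$ terms is error free in only a fraction $(1-\rho)^k$ of the rows. The sufficient conditions of \cite{RA} rely on these rows, and for fixed $\rho$ none is left once $k\gg\log N$. We answer the question affirmatively in this regime, for Gaussian rows and under the conditions given below.

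\subsection{Low rank plus sparse decomposition}
Principal Component Pursuit separates an incoherent low rank matrix from sparse errors \cite{CSPW,CLMW}. With randomly placed errors it tolerates a constant error rate when the rank is below $\min(N,M)$ by a polylogarithmic factor. Later work includes adversarial corruption of Gaussian samples \cite{KQS} and nonconvex formulations \cite{GLM}. All of these need a rank well below both dimensions.

\subsection{Outlier detection and unions of subspaces}
Outlying columns are treated in \cite{XCS,HM,LZ}, and together with missing entries in \cite{CXCS}. Sparse subspace clustering \cite{EV,SC} allows the whole matrix to have full rank, and \cite{CJW} proves that it makes no false connections in the presence of small corruptions. In these models each $r$-dimensional subspace contains a multiple of $r$ columns, so the matrix is still assembled from low rank blocks.

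\subsection{Decoding an unknown code}
One can also view the rows as noisy words of a real linear code with sparse parity checks. Real error correction \cite{CT} assumes that the code is known. The reconstruction of unknown binary low density parity check codes from logarithmically many noisy words is studied in \cite{ClT}. There a check of weight $k$ is detected through a bias $(1-2\rho)^k$, which again is exponentially small in $k$. We know of no earlier guarantee for exact recovery at an error rate independent of $k$, from $\mathrm{poly}(k,\log M)$ rows, in the absence of low rank blocks.

\subsection{Notation}
The $i$-th row of a matrix $A$, written as a column vector, is $a_i$, and its $j$-th column is $a^j$. The columns indexed by $T$ form $A_T$, and $A_{TT}$ is a principal submatrix. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\ip{\cdot}{\cdot}$ for the entrywise inner product and $\circ$ for the entrywise product. The diagonal indicator matrix of a set $\Omega$ is $I_\Omega$. Throughout, $M\ge2$, and $c$ and $C_0$ are small and large absolute constants whose values may change.

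\subsection{The identifiability problem}
Three ambiguities have to be excluded.

\smallbreak\noindent\textbf{1.} \emph{Along the rows:} If a valid row can be concentrated on the corrupted positions, even a decoder that knows the equations is helpless. Condition (\ref{eq:row}) below rules this out.

\smallbreak\noindent\textbf{2.} \emph{Along the columns:} If a short combination of clean columns can be a nonzero sparse vector, an error can pass for part of the signal. Gaussian rows rule this out, whatever their covariance.

\smallbreak\noindent\textbf{3.} \emph{Inliers and outliers:} An outlier takes part in no equation, so an error in it cannot be noticed. As in \cite{RA}, the matrix $S$ vanishes on the outliers.

\subsection{Data model}
\begin{model}\label{model}
The data matrix is $D=X+S+Z\in\R^{N\times M}$, where $X=L+C$ and the following hold.\\
1. The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, normalized so that $\|\Sigma\|\le1$.\\
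2. There is a symmetric matrix $\Theta$ with at most $s$ nonzero entries per column such that $\Sigma\Theta=0$ and $\|\Theta\|\le K$, where $K\ge1$. Hence $X\Theta=0$.\\
3. Column $j$ is an inlier if $\Theta_{jj}\ne0$. Every other column is an outlier, in the sense that all null vectors of $\Sigma$ vanish at its index. The inliers of $X$ form $L$ and the outliers form $C$.\\
4. Each column of $S$ has at most $\rho N$ nonzero entries. For some $\gamma\in(0,\frac12]$, the support $\Omega_i$ of each row of $S$ satisfies
\begin{equation}\label{eq:row}
I_{\Omega_i}\preceq(\tfrac12-\gamma)I+\Theta .
\end{equation}
5. The dense noise satisfies $\|Z\|_F\le\delta$.
\end{model}

The scalar parameters are known, while $\Sigma$ and $\Theta$ are not. Both $S$ and $Z$ may be chosen after $X$ has been seen. The rank of $\Sigma$ may be far larger than $N$. The outliers may be correlated with each other and with the inliers.

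Condition (\ref{eq:row}) is a quantitative way of saying that a vector $f$ with $\Theta f=0$ has less than half of its energy on $\Omega_i$. Lemma \ref{lm:bern} derives it for randomly placed errors from the usual incoherence.

\subsection{Motivating scenarios}
Suppose that each row is a snapshot of a large sensor network whose readings obey local linear balance laws with unknown coefficients. The network has many degrees of freedom and few snapshots are available, so the matrix has full rank. Similarly, suppose that the columns lie in many intersecting subspaces, each of which contains only a basis. No subspace then has any redundancy of its own, but the intersections create short dependencies. Section \ref{sec:ex} works out the second scenario.

\subsection{Summary of contributions}
Under Data Model \ref{model} we prove the following.
\begin{itemize}
\item In the absence of dense noise, the decomposition is the only one of its kind when $\rho\log(1/\rho)\le c\gamma^2/K^2$ and $N\ge s\log M/\rho$. The constant $\frac12$ in (\ref{eq:row}) cannot be increased.
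\item Given sets of size $s$ that contain the supports of the columns of $\Theta$, one semidefinite program (SDP) recovers $X$ when $\rho\le c\gamma^4/K^4$ and $N\ge C_0s^4\log^2M$.
\item Our main result, Theorem \ref{th:main}, needs no such sets if the equations are visible in the pairwise covariances (Assumption \ref{as:vis}). The adversary can hide some of these covariances, so the sets and the matrix are learned together.
\end{itemize}
In both algorithmic results the error is $O(K\delta/\gamma)$, so recovery is exact for $\delta=0$. The programs have polynomial size and, as is customary, we assume that they are solved exactly. They are too large to be practical, and for low rank matrices the classical methods have a much better dependence on the rank.

\subsection{Paper organization}
Section \ref{sec:uniq} treats uniqueness, Section \ref{sec:method} gives the method and its guarantees, and Section \ref{sec:ex} gives examples. The proofs are in the appendix.

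\section{Sparse dependencies in sparsely corrupted data}\label{sec:uniq}
Instead of looking for combinations of columns with a sparse residual, we look for a corrected matrix in which no nonzero short combination is even approximately sparse.

\subsection{Theoretical result}
\begin{definition}
A matrix $X$ is spread if, for every $s$-sparse $v$, the restriction of $Xv$ to any $2\rho N$ or fewer coordinates has norm at most $\eta\|Xv\|$. A decomposition $D=X+S$ is admissible if $X$ is spread and $S$ satisfies item 4 of Data Model \ref{model} for some symmetric $\Theta$ with $s$-sparse columns, $X\Theta=0$ and $\|\Theta\|\le K$.
\end{definition}

Spreadness plays the part that the permeance statistic of \cite{LMTZ} plays in \cite{RA}. The next theorem is deterministic. It is a counterpart of the rank--sparsity uncertainty principle of \cite{CSPW}, and the competing decompositions may use different matrices $\Theta$.

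\begin{theorem}\label{th:uniq}
Fix $s,\rho,\eta,K,\gamma$ with $\eta K<\gamma$. Then every matrix has at most one admissible decomposition.
\end{theorem}

\begin{lemma}\label{lm:spread}
Let the rows of $X$ be independent $\mathcal N(0,\Sigma)$ vectors, with any $\Sigma$. If $\rho\le c$ and $N\ge s\log M/\rho$, then $X$ is spread with $\eta=C_0\sqrt{\rho\log(1/\rho)}$, with probability at least $1-M^{-10}$.
\end{lemma}

\begin{remark}
Uniqueness fails if $\frac12-\gamma$ is replaced by any $\theta\in(\frac12,1)$. Let $x$ be the all-ones vector and let $x'$ be $x$ with its first sign flipped. The matrix $[x',x]$ is one entry away from both $[x,x]$ and $[x',x']$, which are spread with $\eta=\sqrt{2\rho}$. For $\Theta=\frac K2hh^T$ with $h=(1,-1)^T$, the modified condition (\ref{eq:row}) holds for both once $K\ge2\theta(1-\theta)/(2\theta-1)$.
\end{remark}

\begin{lemma}\label{lm:bern}
Let $H\succeq0$ have its nonzero eigenvalues in $[1,K/2]$, and let $P$ be the orthogonal projector onto its null space. Suppose that $P_{jj}\le1/(96\log(NM))$ for all inliers $j$, that $\rho\le1/30$, and that $N\ge72\log M/\rho$. Mark each entry of each inlier independently with probability $\rho/2$. With probability at least $1-M^{-10}$, every $S$ supported on the marked entries satisfies item 4 with $\Theta=2H$ and $\gamma=\frac14$.
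\end{lemma}

\section{Proposed method}\label{sec:method}
We turn the uniqueness proof into a convex program by the sum-of-squares method, as is done for robust estimation in \cite{HL,KSS}. Certifying spreadness through fourth moments goes back to \cite{BBHKSZ}, and entrywise moment matching for sparse directions is used in \cite{DKKPP}. Auxiliary variables that whiten the data appear in \cite{BK}.

\subsection{Recovery with given neighborhoods}
Let $T_1,\dots,T_M$ be sets of at most $s$ columns, where $T_j$ is a guess for the support of the $j$-th column of $\Theta$. The part of $\Theta$ that these sets miss is measured by
\[
\mathrm{miss}(T)=\sum_j\sum_{l\notin T_j}\Theta_{lj}^2 .
\]
Given a budget $\tau\ge0$, consider the following polynomial system. The variables $Y$, $W$, $\Lambda$ and $\Gamma$ stand for $X$, the support of $S$, $\Theta$ and $\Sigma$.

\smallbreak\noindent\textbf{(P1)} $W_{ij}^2=W_{ij}$, $\sum_iW_{ij}\le\rho N$ for each $j$, and
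\[\|(1-W)\circ(Y-D)\|_F^2\le\delta^2.\]

\noindent\textbf{(P2)} $\Lambda=\Lambda^T$, $Y\Lambda=0$, $\Lambda^2\preceq K^2I$, and for each $i$,
\[\diag(w_i)\preceq(\tfrac12-\gamma)I+\Lambda .\]

\noindent\textbf{(P3)} For each $j$ there are matrices $U\in\R^{N\times|T_j|}$ and $R\in\R^{|T_j|\times|T_j|}$ with $Y_{T_j}=UR$, $U^TU\succeq\frac N2I$ and
\[
\big[\ip{u_iu_i^T-I}{u_{i'}u_{i'}^T-I}\big]_{i,i'\le N}\preceq3NI .
\]

\noindent\textbf{(P4)} $0\preceq\Gamma\preceq I$, and $-s^{-2}\le\Delta_{jlj'l'}\le s^{-2}$ for all indices, where
\begin{align*}
\Delta_{jlj'l'}={}&\frac1N\sum_iY_{ij}Y_{il}Y_{ij'}Y_{il'}\\
&-\Gamma_{jl}\Gamma_{j'l'}-\Gamma_{jj'}\Gamma_{ll'}-\Gamma_{jl'}\Gamma_{lj'} .
\end{align*}

\noindent\textbf{(P5)} For each $j$, the $j$-th column of $\Lambda$ with its entries in $T_j$ set to zero equals $\sigma_j(p^j-q^j)$, where
\[
p^j,q^j\ge0,\quad\|p^j-q^j\|^2\le1,\quad\mathbf 1^T(p^j+q^j)\le\sqrt s .
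\]
Moreover, $\sum_j\sigma_j^2\le\tau$.

\smallbreak
Using new variables, write each scalar inequality $f\ge0$ as $f=y^2$ and each matrix inequality $A\succeq0$ as $A=BB^T$. This gives polynomially many equations of degree at most four. A \emph{pseudo-expectation} of degree $d$ is a linear functional $\pE$ on polynomials of degree at most $d$ such that $\pE1=1$, $\pE f^2\ge0$, and $\pE(fg)=0$ whenever $g=0$ is one of the equations. These conditions form an SDP of size $(NM)^{O(d)}$.

We take $d$ to be an even absolute constant that bounds all the degrees in Appendix \ref{app:sdp}. The procedure $\mathrm{SDP}(T,\tau)$ finds any such $\pE$ and returns $\hat X=\pE Y$.

\begin{theorem}\label{th:sdp}
Assume Data Model \ref{model} with $\sqrt\rho\le\gamma^2/(160K^2)$ and $N\ge C_0s^4\log^2M$. With probability at least $1-M^{-10}$ over $X$, the following holds for all $S$ and $Z$ allowed by the model, all sets $T_j$ of size at most $s$, and all $\tau\ge\mathrm{miss}(T)$. The program $\mathrm{SDP}(T,\tau)$ is feasible, and every output satisfies
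\begin{align}
\|\hat X-X\|_F^2&\le\big(344\sqrt\rho\,N\tau+20K^2\delta^2\big)/\gamma^2,\label{eq:err}\\
\|\hat Xv\|^2&\le2N\|v\|^2\quad\text{for all $s$-sparse $v$}.\label{eq:op}
\end{align}
The matrix $X$ also satisfies (\ref{eq:op}). In particular, $\hat X=X$ if $\mathrm{miss}(T)=\tau=\delta=0$.
\end{theorem}

\subsection{Learning the neighborhoods}
Let $\calG$ be the graph on the columns that joins $j\ne l$ when $|\Sigma_{jl}|\ge\beta$, where $0<\beta\le1$. This graph is unknown.

\begin{assumption}\label{as:vis}
For each unordered pair $j\ne l$, an amount $\Theta_{jl}^2$ can be divided among paths from $j$ to $l$ in $\calG$ with at most $t$ edges, in such a way that the total amount crossing any edge $\{j',l'\}$ is at most $\kappa^2\Sigma_{j'l'}^2$.
\end{assumption}

For $t=1$ this says that $|\Sigma_{jl}|\ge\max(\beta,|\Theta_{jl}|/\kappa)$ whenever $j\ne l$ and $\Theta_{jl}\ne0$. Longer paths allow for pairs that happen to be uncorrelated. Since $\|\Sigma\|\le1$, the degrees of $\calG$ are at most $\beta^{-2}$. The columns of $\Theta$ are therefore $s$-sparse for
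\begin{equation}\label{eq:s}
s=(\lfloor16/\beta^2\rfloor+1)^t .
\end{equation}

\begin{algorithm}
\caption{Recovery from Unknown Sparse Dependencies}
{\footnotesize
\textbf{Input:} $D$ and the scalars $K,\gamma,\rho,\delta,\beta,\kappa,t$. Define $s$ by (\ref{eq:s}).

\smallbreak
A \emph{round with budget $\tau$} consists of two steps.\\
(a) Join $j\ne l$ if $|\ip{\hat x^j}{\hat x^l}|\ge\beta N/2$. Let $T_j$ be the ball of radius $t$ around $j$ in this graph.\\
(b) Replace $\hat X$ by the output of $\mathrm{SDP}(T,\tau)$.

\smallbreak
\textbf{1. Initialization.} Set $\hat X=0$ and $\epsilon=2NM$.

\smallbreak
\textbf{2. Error correction.}\\
\textbf{2.1} While $\epsilon>\max\{\beta^2N/128,\ 80K^2\delta^2/\gamma^2\}$, run a round with budget $128\kappa^2\epsilon/N$ and then halve $\epsilon$.\\
\textbf{2.2} If $\epsilon\le\beta^2N/128$, run a round with budget $0$.

\smallbreak
\textbf{3. Outlier detection} (for $\delta=0$). Declare $j$ an outlier if $\hat x^j$ is not in the span of $\{\hat x^l:l\in T_j,\ l\ne j\}$.

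\smallbreak
\textbf{Output:} $\hat X$, $\hat S=D-\hat X$ and the declared outliers.
}
\end{algorithm}

\begin{theorem}\label{th:main}
Assume Data Model \ref{model} and Assumption \ref{as:vis}, and define $s$ by (\ref{eq:s}). Suppose that
\[
\rho\le\frac{c\,\gamma^4}{(K+\kappa)^4}\qquad\text{and}\qquad N\ge C_0s^4\log^2M .
\]
With probability at least $1-M^{-10}$ over $X$, the following holds for all $S$ and $Z$ allowed by the model. Algorithm 1 stops after $O(\log(M/\beta))$ rounds with
\[\|\hat X-X\|_F\le9K\delta/\gamma .\]
If $\delta=0$, it recovers $L$, $S$ and $C$ exactly.
\end{theorem}

\noindent\emph{Insight for the method:} Since $\beta$ may be far smaller than $\rho$, the adversary can cancel edges of $\calG$ and create false ones. However, the squared covariances of the cancelled edges sum to at most a constant times $\|\hat X-X\|_F^2/N$. By (\ref{eq:err}), the next squared error exceeds the noise term by only a multiple $O(\kappa^2\sqrt\rho/\gamma^2)$ of the current one. Without dense noise, the error soon becomes too small to hide a single edge, and the following round is exact.

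\begin{remark}
If $\delta=0$, the magnitudes $|S_{ij}|$ are fixed, and the signs are uniform and independent of each other and of $X$, then $\rho$ need not depend on $\kappa$. For $j\ne l$, the statistic $\frac1N\sum_i\sin D_{ij}\sin D_{il}$ has mean
\[
e^{-(\Sigma_{jj}+\Sigma_{ll})/2}\sinh(\Sigma_{jl})\,\frac1N\sum_i\cos S_{ij}\cos S_{il}.
\]
For $\rho\le1/16$ the magnitude of this mean lies between $|\Sigma_{jl}|/4$ and $2|\Sigma_{jl}|$. By Hoeffding's inequality, all the statistics are within $\beta/16$ of their means with probability $1-M^{-10}$ once $N\ge C_0\beta^{-2}\log M$. Thresholding at $\beta/8$ then gives a supergraph of $\calG$ with degrees at most $1024/\beta^2$. Theorem \ref{th:sdp} applies to its balls of radius $t$, with $\tau=0$ and $s=(\lfloor1024/\beta^2\rfloor+1)^t$.
\end{remark}

\begin{remark}
Dropping Assumption \ref{as:vis} altogether would have a strong consequence. Take $X=[A,Az]$, where $A$ is any Gaussian design and $z$ is sparse and scaled so that $\|z\|^2\le1/8$. One error in the last column satisfies (\ref{eq:row}) with $\gamma=\frac14$, $\Theta=2hh^T$ and $h=(-z,1)$. Correcting it amounts to exact prediction in noiseless sparse regression. To our knowledge, no efficient method does this from $\mathrm{poly}(s,\log M)$ samples for all covariances; see \cite{KKMR}.
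\end{remark}

\section{Examples}\label{sec:ex}
In both examples $\Sigma$ is an orthogonal projector, $\Theta=2(I-\Sigma)$, $K=2$, $\gamma=\frac14$ and $\delta=0$. By \emph{random errors of rate $\rho_0$} we mean that each entry of each inlier is marked independently with probability $\rho_0$, after which an adversary who sees everything changes the marked entries at will. Here $\rho_0>0$ is a sufficiently small absolute constant, and Algorithm 1 is run with $\rho=2\rho_0$.

\subsection{A matrix with no low rank part}
Let $n$ be a large power of two, let $m=\lceil200\log n\rceil$, and let $k$ be the power of two in $[m,2m)$. Choose $m$ partitions of $n$ atoms into blocks of size $k$. Let $Q_1,\dots,Q_m$ be the $n\times n$ orthogonal matrices that act on each block of the respective partition as a Hadamard matrix with entries $\pm k^{-1/2}$. Set
\[
B=m^{-1/2}[Q_1,\dots,Q_m],\qquad\Sigma=B^TB,\qquad M=mn .
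\]
Then $X=GB$ with $G\in\R^{N\times n}$ standard Gaussian. Each block contributes exactly $k$ columns, which span a $k$-dimensional subspace.

\begin{corollary}\label{co:had}
(a) For every choice of the partitions and $N=\lceil C_0\log^{18}M\rceil$, Algorithm 1 with $\beta=1/(mk)$, $\kappa=2$ and $t=1$ recovers $X$ exactly from random errors of rate $\rho_0$, with probability at least $1-2M^{-10}$.\\
(b) For at least two thirds of the choices of the partitions, every set $T$ of at most $n/(100mk^3)$ columns satisfies
\[\rank\Sigma_{TT}\ge(1-3/k)|T| .\]
\end{corollary}

In case (b), almost surely $X$ has rank $N$, and any set of at most $N$ of its columns has nearly full rank. Every nonzero null vector of $\Sigma$ has at least $k/3$ terms, so the chance that a given one has an error free row tends to zero. Furthermore, let $T$ be any set as in (b), whose size may be of order $M/\log^5M$. A row with more than $3|T|/k$ errors in $T$ is not determined by its remaining entries in $T$, even if $\Sigma$ and the error positions are revealed. Each such part of the matrix therefore tolerates only a vanishing error rate, while the whole tolerates a constant one.

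\subsection{Subspaces among many outliers}
Let $\Sigma$ be block diagonal, with any number of $b\times b$ blocks that are uniformly random projectors of rank $r$, and an identity block of any size. The inliers then lie in a union of random subspaces, and the directions of the outliers are independent and uniform. A single inlier block gives an instance of the model of \cite{RA}.

\begin{corollary}\label{co:uos}
Suppose that $r\ge C_0\log M$, $b\ge200r\log(NM)$ and $N\ge C_0(b^2/r)^8\log^2M$. Algorithm 1 with $\beta=c\sqrt r/b$, $t=2$ and an absolute constant $\kappa$ recovers $L$, $S$ and $C$ exactly from random errors of rate $\rho_0$, with probability at least $1-3M^{-10}$.
\end{corollary}

Thus the numbers of subspaces and of outliers may both be as large as $\exp(N^c)$.

\section{Appendix}
We use three standard facts.

\smallbreak\noindent\textbf{(F1)} For an $n_1\times n_2$ standard Gaussian matrix, each of the bounds $\sigma_{\max}\le\sqrt{n_1}+\sqrt{n_2}+\sqrt{2x}$ and $\sigma_{\min}\ge\sqrt{n_1}-\sqrt{n_2}-\sqrt{2x}$ fails with probability at most $e^{-x}$ \cite{V}.

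\smallbreak\noindent\textbf{(F2)} If $\xi_1,\dots,\xi_N$ are i.i.d.\ and $(\mathbb E|\xi_1|^p)^{1/p}=O(p^2)$ for all $p\ge1$, then for $x\ge1$ their average is within $C_0(\sqrt{x/N}+x^2/N)$ of its mean with probability at least $1-2e^{-x}$ \cite[Theorem 3.1]{KC}.

\smallbreak\noindent\textbf{(F3)} Consider a sum of independent positive semidefinite $M\times M$ matrices of norm at most $\nu$, whose mean has norm at most $\mu$. For $x\ge e\mu$, its norm exceeds $x$ with probability at most $M(e\mu/x)^{x/\nu}$ \cite{Tr}.

\smallbreak
For every set $T$ of columns we can write
\begin{equation}\label{eq:white}
X_T=U\Sigma_{TT}^{1/2}
\end{equation}
with $U$ standard Gaussian, enlarging the probability space if $\Sigma_{TT}$ is singular. There are at most $M^s$ nonempty sets with $|T|\le s$.

\subsection{Proof of Theorem \ref{th:uniq}}
Let $X+S=X'+S'$ be admissible, with matrices $\Theta$ and $\Theta'$, and put $F=X-X'=S'-S$. Row $i$ of $F$ is supported on $\Omega_i\cup\Omega_i'$. Applying (\ref{eq:row}) for both decompositions and summing over the rows gives
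\[
\|F\|_F^2\le(1-2\gamma)\|F\|_F^2+\ip F{F\Theta}+\ip F{F\Theta'} .
\]
Each column of $F$ has at most $2\rho N$ nonzero entries, and each column of $F\Theta'=X\Theta'$ is an $s$-sparse combination of columns of $X$. Since $X$ is spread,
\[
\ip F{F\Theta'}\le\eta\|F\|_F\|F\Theta'\|_F\le\eta K\|F\|_F^2 .
\]
The same bound holds for $\ip F{F\Theta}$, because $F\Theta=-X'\Theta$ and $X'$ is spread. Hence $(\gamma-\eta K)\|F\|_F^2\le0$, and $F=0$. \qed

\subsection{Proofs of Lemmas \ref{lm:spread} and \ref{lm:bern}}
For Lemma \ref{lm:spread}, there are at most $M^s\le e^{\rho N}$ sets $T$ and at most $(e/(2\rho))^{2\rho N}$ sets of $\lfloor2\rho N\rfloor$ rows. Apply (F1) with $x=C_0\rho N\log(1/\rho)$ to each $U$ in (\ref{eq:white}) and to each of its submatrices on such a set of rows. Outside an event of probability $e^{-10\rho N}\le M^{-10}$, all the submatrices have norm $O(\sqrt{\rho N\log(1/\rho)})$, and $\sigma_{\min}(U)\ge\sqrt N/2$ for all $T$. The ratio of these bounds gives $\eta$.

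For Lemma \ref{lm:bern}, let $\Omega_i$ be the marked set in row $i$. The matrix $PI_{\Omega_i}P$ is a sum of independent rank one terms of norm at most $1/(96\log(NM))$, and its mean has norm at most $1/60$. By (F3), its norm exceeds $1/8$ with probability at most $M(NM)^{-12}$. Otherwise, since $I-P\preceq H$, every $f$ satisfies
\begin{align*}
\|I_{\Omega_i}f\|^2&\le2\|I_{\Omega_i}Pf\|^2+2\|(I-P)f\|^2\\
&\le\tfrac14\|f\|^2+2f^THf .
\end{align*}
A given column has more than $\rho N$ marks with probability at most $e^{-\rho N/6}\le M^{-12}$. A union bound completes the proof. \qed

\subsection{Proof of Theorem \ref{th:sdp}}\label{app:sdp}
We first show that the true matrices satisfy the system.

\begin{lemma}\label{lm:mom}
If $N\ge C_0s^4\log^2M$, the following hold with probability at least $1-M^{-10}$.\\
(a) The pair $(Y,\Gamma)=(X,\Sigma)$ satisfies (P4), and all entries of $X^TX/N-\Sigma$ are at most $s^{-2}$ in magnitude.\\
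(b) For every $T$ with $|T|\le s$, the matrix $U$ in (\ref{eq:white}) satisfies both inequalities in (P3).
\end{lemma}

\begin{proof}
Part (a) follows from (F2) with $x=C_0\log M$, applied to the products of two and of four entries of a row.

For (b), take $x=C_0(s^2+s\log M)$ and fix $T$. The bound $U^TU\succeq\frac N2I$ follows from (F1). Let $V$ be symmetric with $\|V\|_F=1$. The variables $\xi_i=(u_i^TVu_i-\tr V)^2$ have mean $2$ and are Gaussian polynomials of degree four, so they satisfy the moment condition in (F2). Their average is therefore within $1/2$ of $2$ with probability $1-2e^{-x}$.

The set of such $V$ has a $\frac14$-net of size at most $9^{s^2}$, and the supremum of the absolute value of a quadratic form is at most twice its maximum on the net. Hence $\sum_i\ip{u_iu_i^T-I}{V}^2\le3N$ for all such $V$, which is equivalent to the second inequality in (P3). The choice of $x$ allows a union bound over the nets and the sets $T$.
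\end{proof}

Assume these events. Take $Y=X$, $\Lambda=\Theta$ and $\Gamma=\Sigma$, and let $W$ indicate the support of $S$. Let $\sigma_j$ be the norm of the part of the $j$-th column of $\Theta$ outside $T_j$. Let $p^j$ and $q^j$ be the positive and negative parts of this vector after normalization, or zero if $\sigma_j=0$. This is a real solution of (P1)--(P5), and evaluation at it is a pseudo-expectation. So the program is feasible.

Now take two copies of the system, with the same $D$, $T$ and $\tau$, and mark the variables of the second by primes. Write $f\sle g$ if $g-f$ is a sum of squares plus polynomial multiples of the equations, with all degrees bounded by an absolute constant. The polynomials $g$ with $0\sle g$ are closed under sums and under products of boundedly many factors. For vectors and matrices of polynomials and a real $\lambda>0$ we have
\[
\ip yz\sle\lambda\|y\|^2+\tfrac1{4\lambda}\|z\|^2,\qquad\|\Phi z\|^2\sle\|\Phi\|_F^2\|z\|^2,
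\]
the latter by Lagrange's identity. Each matrix inequality in the system may be applied to any vector of polynomials.

Put $F=Y-Y'$ and $A=W+W'-W\circ W'$. By (P1), $A_{ij}^2=A_{ij}$ and $A_{ij}\sle W_{ij}+W'_{ij}$. Every column $a$ of $A$ thus has $\|a\|^2=\sum_ia_i\sle2\rho N$. Since $1-A=(1-W)\circ(1-W')$ and $F=(Y-D)-(Y'-D)$,
\begin{equation}\label{eq:noise}
\|(1-A)\circ F\|_F^2\sle4\delta^2 .
\end{equation}

\smallbreak\noindent\emph{Step 1: Combinations inside a neighborhood.} Let $U$ be a matrix from (P3) and put $\Phi=\sum_ia_i(u_iu_i^T-I)$. Then $\|\Phi\|_F^2\sle3N\|a\|^2\sle6\rho N^2$. With $\lambda=\sqrt{6\rho}\,N/2$, any vector of polynomials $z$ satisfies
\[
z^T\Phi z\sle\lambda\|z\|^2+\tfrac1{4\lambda}\|\Phi\|_F^2\|z\|^2\sle\sqrt{6\rho}\,N\|z\|^2 .
\]
Therefore
\begin{align}
\|a\circ Uz\|^2&=\|a\|^2\|z\|^2+z^T\Phi z\nonumber\\
&\sle5\sqrt\rho\,N\|z\|^2\sle10\sqrt\rho\,\|Uz\|^2 .\label{eq:in}
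\end{align}

\smallbreak\noindent\emph{Step 2: Other combinations.} Let $v=p-q$, where $p$ and $q$ satisfy the three displayed conditions of (P5). They may be variables of either copy, or constants. Put $g=Yv$. By the definition of $\Delta$,
\[
\frac1N\sum_ig_i^4=3(v^T\Gamma v)^2+\ip\Delta{v^{\otimes4}} .
\]
We have $0\sle v^T\Gamma v\sle1$, so the first term is $\sle3$. Expand each entry of $v^{\otimes4}$ into signed products of four entries of $p$ and $q$. Each product is nonnegative in the sense of $\sle$, and $\pm\Delta_{jlj'l'}\sle s^{-2}$. Hence
\[\ip\Delta{v^{\otimes4}}\sle s^{-2}(\mathbf 1^T(p+q))^4\sle1,\]
and $\sum_ig_i^4\sle4N$. The inequalities $g_i^2\sle1+g_i^4/4$ and $a_ig_i^2\sle a_i^2/\sqrt\rho+\sqrt\rho\,g_i^4/4$ now give
\begin{equation}\label{eq:out}
\|Yv\|^2\sle2N,\qquad\|a\circ Yv\|^2\sle3\sqrt\rho\,N .
\end{equation}

\smallbreak\noindent\emph{Step 3: One copy tested by the equations of the other.} By (P2), $F\Lambda'=Y\Lambda'$. Let $h$ be the $j$-th column of this matrix and let $a=a^j$. By (P3) for the first copy and (P5) for the second,
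\[h=Uz+\sigma_j'Yv,\]
where $z=R(\Lambda'_{lj})_{l\in T_j}$ and $v$ is as in Step 2. The first bound in (\ref{eq:out}) gives $\|Uz\|^2\sle2\|h\|^2+4N\sigma_j'^2$. By (\ref{eq:in}) and the second bound in (\ref{eq:out}),
\begin{align*}
\|a\circ h\|^2&\sle20\sqrt\rho\,\|Uz\|^2+6\sqrt\rho\,N\sigma_j'^2\\
&\sle40\sqrt\rho\,\|h\|^2+86\sqrt\rho\,N\sigma_j'^2 .
\end{align*}
Sum over $j$, and use $\|F\Lambda'\|_F^2\sle K^2\|F\|_F^2$ and $40\sqrt\rho K^2\le\gamma^2/4$. This yields
\begin{equation}\label{eq:cross}
\|A\circ(F\Lambda')\|_F^2\sle\tfrac{\gamma^2}4\|F\|_F^2+86\sqrt\rho\,N\tau .
\end{equation}
Split $\ip F{F\Lambda'}$ into two terms, which satisfy
\begin{align*}
\ip F{A\circ(F\Lambda')}&\sle\tfrac\gamma4\|F\|_F^2+\tfrac1\gamma\|A\circ(F\Lambda')\|_F^2,\\
\ip{(1-A)\circ F}{F\Lambda'}&\sle\tfrac\gamma4\|F\|_F^2+\tfrac{K^2}\gamma\|(1-A)\circ F\|_F^2 .
\end{align*}
With (\ref{eq:noise}) and (\ref{eq:cross}) we obtain
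\begin{equation}\label{eq:quad}
\ip F{F\Lambda'}\sle\tfrac{3\gamma}4\|F\|_F^2+\tfrac1\gamma\big(86\sqrt\rho\,N\tau+4K^2\delta^2\big).
\end{equation}
Exchanging the two copies gives the same bound for $\ip F{F\Lambda}$.

\smallbreak\noindent\emph{Step 4: The rows.} By (\ref{eq:noise}) and the last inequality of (P2), applied to the rows of $F$,
\begin{align*}
\|F\|_F^2&\sle\sum_{i,j}(W_{ij}+W'_{ij})F_{ij}^2+4\delta^2\\
&\sle(1-2\gamma)\|F\|_F^2+\ip F{F\Lambda}+\ip F{F\Lambda'}+4\delta^2 .
\end{align*}
Insert (\ref{eq:quad}) twice and use $4\le2K^2/\gamma$. After rearranging,
\[
\|F\|_F^2\sle\big(344\sqrt\rho\,N\tau+20K^2\delta^2\big)/\gamma^2 .
\]

Substitute the true solution for the primed variables and apply $\pE$, which respects $\sle$. Since $(\pE f)^2\le\pE f^2$, we get $\|\hat X-X\|_F^2\le\pE\|Y-X\|_F^2$, and (\ref{eq:err}) follows. A real $s$-sparse unit vector has $\ell_1$-norm at most $\sqrt s$, so (\ref{eq:out}) applies to it. This gives (\ref{eq:op}) for $\hat X$ and, by evaluation at the true solution, for $X$. \qed

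\subsection{Proof of Theorem \ref{th:main}}
Assume the events of Lemma \ref{lm:mom}. The conclusion of Theorem \ref{th:sdp} then holds for all sets $T_j$, including those chosen from the data.

\begin{lemma}\label{lm:graph}
Suppose that $\hat X$ satisfies (\ref{eq:op}) and $\|\hat X-X\|_F^2\le\epsilon$. Then the sets formed in step (a) of a round satisfy $|T_j|\le s$ and $\mathrm{miss}(T)\le128\kappa^2\epsilon/N$. If $\epsilon\le\beta^2N/128$, then $\mathrm{miss}(T)=0$.
\end{lemma}

\begin{proof}
Suppose that $j$ has a set $J$ of $\lfloor16/\beta^2\rfloor+1\le s$ neighbors in the estimated graph. Then (\ref{eq:op}) gives
\[|J|\beta^2N^2/4\le\|\hat X_J^T\hat x^j\|^2\le4N^2,\]
which is a contradiction. So the degrees are at most $\lfloor16/\beta^2\rfloor$, and balls of radius $t$ have at most $s$ vertices.

Put $E=\hat X-X$ and $\Psi=(\hat X^T\hat X-X^TX)/N$, so that
\[N\Psi_{lj}=\ip{\hat x^l}{e^j}+\ip{e^l}{x^j}.\]
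The degrees of $\calG$ are at most $s$, and both $\hat X$ and $X$ satisfy (\ref{eq:op}). The squares of either term on the right, summed over the ordered pairs that are adjacent in $\calG$, thus total at most $2N\|E\|_F^2$. It follows that
\[\sum_{\{j,l\}\in\calG}\Psi_{lj}^2\le4\epsilon/N .\]

Call an edge of $\calG$ hidden if it is absent from the estimated graph. By Lemma \ref{lm:mom}(a) and $s^{-2}\le\beta/4$, a hidden edge has $|\Psi_{lj}|\ge|\Sigma_{lj}|-3\beta/4\ge|\Sigma_{lj}|/4$. Therefore
\begin{equation}\label{eq:hidden}
\sum_{\{j,l\}\text{ hidden}}\Sigma_{jl}^2\le64\epsilon/N .
\end{equation}
If $l\notin T_j$, every path of at most $t$ edges from $j$ to $l$ in $\calG$ crosses a hidden edge. By Assumption \ref{as:vis}, the sum of $\Theta_{jl}^2$ over such unordered pairs is at most $\kappa^2$ times the left side of (\ref{eq:hidden}). Each pair occurs twice in $\mathrm{miss}(T)$, which proves the first bound. If $\epsilon\le\beta^2N/128$, the right side of (\ref{eq:hidden}) is below $\beta^2$, so no edge is hidden.
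\end{proof}

We show by induction that the hypotheses of Lemma \ref{lm:graph} hold throughout step 2.1. They hold initially, because (\ref{eq:op}) for $X$ gives $\|X\|_F^2\le2NM$. Suppose that they hold before a round. The budget of the round is then at least $\mathrm{miss}(T)$. By Theorem \ref{th:sdp}, the new estimate satisfies (\ref{eq:op}) and has squared error at most
\[
\frac{344\cdot128\,\kappa^2\sqrt\rho}{\gamma^2}\,\epsilon+\frac{20K^2\delta^2}{\gamma^2}\le\frac\epsilon4+\frac\epsilon4,
\]
by the bound on $\rho$ and the loop condition. This completes the induction.

The loop ends after at most $\lceil\log_2(256M/\beta^2)\rceil$ rounds. If step 2.2 is skipped, the squared error is at most $\epsilon\le80K^2\delta^2/\gamma^2$. Otherwise $\mathrm{miss}(T)=0$ in that step, and (\ref{eq:err}) bounds the squared error by $20K^2\delta^2/\gamma^2$.

If $\delta=0$, step 2.2 is executed, so $\hat X=X$ and $\hat S=S$. The matrices $U$ in (\ref{eq:white}) have full column rank. Hence a vector $v$ supported on $T_j$ satisfies $Xv=0$ exactly when $\Sigma v=0$. For an inlier $j$, the $j$-th column of $\Theta$ is such a vector with $v_j\ne0$. For an outlier there is none. Step 3 is therefore correct. \qed

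\subsection{Proof of Corollary \ref{co:had}}
(a) Since $BB^T=I$, the matrix $\Sigma$ is a projector. Its entries are integer multiples of $1/(mk)$, so Assumption \ref{as:vis} holds with the stated parameters and $s=O(\log^4M)$. Its diagonal entries equal $1/m$, which is at most $1/(96\log(NM))$ for large $n$. Apply Lemma \ref{lm:bern} with $H=I-\Sigma$, and then Theorem \ref{th:main}.

(b) Generate the partitions from independent uniform permutations. Call a collection of $b$ blocks crowded if each of them has at least four atoms that also belong to other blocks of the collection. When the $bk$ atoms of a crowded collection are revealed one at a time, at least $2b$ of them repeat an earlier atom. For $b\le n/(100mk^3)$, each repetition has conditional probability at most $2bk/n$. The expected number of crowded collections of size $b$ is thus at most
\[
\binom{mn/k}{b}\binom{bk}{2b}\Big(\frac{2bk}n\Big)^{2b}\le\Big(\frac{e^3mk^3b}n\Big)^b\le4^{-b}.
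\]
With probability at least $2/3$, there is no crowded collection of any such size.

Assume this. We show by induction on $|T|$ that the null space of $B_T$ has dimension at most $3|T|/k$. Among the blocks that own a column of $T$, choose one whose set $J$ of atoms shared with the others has size at most three. Let $Q$ be its Hadamard matrix, and let $T_0$ be its columns in $T$.

If $B_Tz=0$, then $Q_{T_0}z_{T_0}$ is supported on $J$. So the $J\times T_0$ submatrix of $Q$ is an isometry on the space of all such restrictions $z_{T_0}$. The dimension of this space is at most the squared Frobenius norm of the submatrix, which is at most $3|T_0|/k$. The null vectors with $z_{T_0}=0$ are those of $B_{T\setminus T_0}$, to which the induction hypothesis applies. \qed

\subsection{Proof of Corollary \ref{co:uos}}
For an inlier $j$, the entry $\Sigma_{jj}$ is the squared norm of $r$ coordinates of a uniform unit vector in $\R^b$. It lies in $[r/(2b),2r/b]$ with probability at least $1-2e^{-cr}$. Given $\Sigma_{jj}$, the other entries of column $j$ within its block are uniform on a sphere of squared radius $\Sigma_{jj}-\Sigma_{jj}^2\ge r/(4b)$. Write them as a normalized Gaussian vector. Hoeffding's inequality and concentration of its norm show that at least $0.8b$ of them have magnitude at least $\beta=c\sqrt r/b$, with probability at least $1-2e^{-cb}$. Both properties hold for all inliers with probability at least $1-M^{-10}$.

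Any two columns $j,l$ of a block then have at least $0.6b$ common neighbors in $\calG$. Divide $\Theta_{jl}^2=4\Sigma_{jl}^2$ equally among the corresponding paths of length two. Since $\sum_l\Sigma_{jl}^2=\Sigma_{jj}$, an edge $\{j,j'\}$ carries at most
\[
\frac{4(\Sigma_{jj}+\Sigma_{j'j'})}{0.6b}\le\frac{27r}{b^2}=O(\beta^2).
\]
So Assumption \ref{as:vis} holds with $t=2$ and an absolute constant $\kappa$, and $s=O((b^2/r)^2)$. Finally, $\Sigma_{jj}\le1/(100\log(NM))$ for all inliers. Lemma \ref{lm:bern} with $H=I-\Sigma$ and Theorem \ref{th:main} complete the proof. \qed

\end{document}
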